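# Bernoulli representation of completely associated data with summable covariances, and an associated counterexample on the dyadic group

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theorems for associated data, censored or not, are proved under bounds on covariances. We ask whether such bounds make the data a Bernoulli shift, that is, a stationary function of independent variables. Call a random vector completely associated if the inequality defining association extends to all functions with increasing differences. Monotone functions of independent variables, FKG measures and positively correlated Gaussian vectors have this property. We prove that every stationary, square integrable, completely associated field with summable covariances, indexed by $\mathbb Z$ or by any countable amenable group, is a Bernoulli shift. On $\mathbb Z$ this can fail for covariances of order $\log^2k/k$. Under plain association the statement is false: we construct a binary counterexample that is stationary on the dyadic group. Plain association on $\mathbb Z$ remains open. We settle it for bounded integer-valued sequences whose sample mean has exponentially small upper tails. For square integrable completely associated vectors we also obtain a dimension-free coupling with independent blocks and a maximal inequality with the Gaussian constant.

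**Keywords:** Associated data, Bernoulli shift, Censored data, Coupling, Mixing.

**2000 AMS Classification:** 60G10, 60E15, 37A35, 62N01

## 1. Introduction

Let $\{W_n=(\mathbf X_n,T_n),\,n\in\mathbb Z\}$ be a strictly stationary sequence of covariates and lifetimes, the latter possibly observed under right censoring. Its dependence is usually described by mixing coefficients, by a representation as a function of independent and identically distributed (iid) random variables (rv's), or by association. Recall that a random vector $Z$ is associated (Esary *et al.* [10]) if
$$Cov(f(Z),g(Z))\ge 0$$
for all bounded nondecreasing Borel functions $f,g$. An infinite family is associated if its finite subfamilies are.

In their study of the censored conditional quantile estimator, Djelladj and Tatachak [7] explain the appeal of association: one only has to compute covariances. They also point out that association does not imply mixing. Accordingly, their proofs rest on covariance bounds for products and on the inequality of Doukhan and Neumann [9], whereas under $\beta$-mixing one would replace the sample by independent blocks (Berbee [2]). Their simulated data, on the other hand, are moving functions of iid rv's. Doukhan and Louhichi [8] treat such Bernoulli shifts and associated sequences as two separate families.

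This raises a structural question. *Do covariances measure the distance from associated data to independent blocks, and is an associated process with summable covariances necessarily a Bernoulli shift?*

Summability is the condition of Newman's central limit theorem [19], and it implies ergodicity (see [4, 20]). The Bernoulli property is much stronger: it does not even follow from a trivial tail $\sigma$-field (Ornstein [21]). It is known for several associated models. Examples are the extremal Ising states (Ornstein and Weiss, see Adams [1]), the free and wired random-cluster measures (Häggström *et al.* [12]), other monotone models under a uniqueness condition (Harel and Spinka [13]) and certain Poisson representable processes (Spinka [25]). Those proofs use the specification or the construction of the model, and some need no summability. We know of no general criterion in terms of covariances.

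On the side of coupling, Newman [20], Boutsikas and Koutras [3] and Christofides and Vaggelatou [6] compare an associated vector with one having independent *coordinates*. A comparison with independent *blocks*, with constants free of the block size, is a different matter.

We show that the answer depends on the form of association. The classical sufficient conditions for association give a stronger property, which we call complete association. Under that property the answer is positive, for square integrable fields on every countable amenable group (Theorems 3.2 and 3.5). Summability cannot be replaced by any weaker growth bound on the variance of partial sums (Theorem 3.3). Under plain association the answer is negative on the dyadic group (Theorem 3.4), and the block coupling fails with any constant. Kahn [15] showed that an associated vector need not be a monotone function of independent rv's. Theorem 3.4 shows that the difference between these classes can reach their ergodic properties.

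We do not decide whether plain association and summable covariances suffice on $\mathbb Z$. Proposition 3.8 is a partial result in that direction.

The paper is organized as follows. Section 2 introduces complete association. Section 3 gives the assumptions and the main results. Section 4 describes the two counterexamples, and Section 5 contains the proofs.

## 2. Notations and definitions

Vectors are ordered coordinatewise, and an up-set is a set with nondecreasing indicator. The Hamming distance $d_H(x,y)$ is the number of coordinates at which $x$ and $y$ differ. We write $Z'$ for an independent copy of $Z$. For $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$, $x\ge \tilde x$ and $y\ge \tilde y$, put
$$\Delta\Phi=\Phi(x,y)-\Phi(\tilde x,y)-\Phi(x,\tilde y)+\Phi(\tilde x,\tilde y).$$
The function $\Phi$ has *increasing differences* if $\Delta\Phi$ is always nonnegative.

**2.1. Definition.** A random vector $Z$ is *completely associated* if
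$$\mathbb E\,\Phi(Z,Z)\ge \mathbb E\,\Phi(Z,Z') \tag{2.1}$$
for every bounded continuous $\Phi$ with increasing differences. An infinite family is completely associated if its finite subfamilies are.

Association corresponds to the functions $\Phi(x,y)=f(x)g(y)$ with $f,g$ nondecreasing.

**2.2. Proposition.** *Complete association implies association. It is preserved by weak limits, by nondecreasing Borel maps and by joining independent vectors. It holds for every real rv and for every Gaussian vector with nonnegative covariances.*

So the class contains all nondecreasing functions of independent rv's and their weak limits. This covers linear processes with nonnegative coefficients and both models simulated in [7]. Through successive conditional quantile transforms, it also covers stochastically monotone real Markov chains, positive MTP$_2$ densities [16] and measures on $\{0,1\}^n$ satisfying the FKG lattice condition [11]. The monotone representations of different finite subfamilies need not be related in any way.

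Let $\Gamma$ be a countably infinite group with identity $e$. A field $(W_g)_{g\in\Gamma}$ is *stationary* if $(W_{hg})_{g}$ has the same law for all $h\in\Gamma$. It is a *Bernoulli shift*, or a factor of iid, if it has the law of
$$\big(\Psi((\xi_{gh})_{h\in\Gamma})\big)_{g\in\Gamma}$$
for a measurable $\Psi$ and iid uniform rv's $\xi_h$. For $\Gamma=\mathbb Z$, a nonconstant process of this kind is isomorphic to an iid process, and in particular has positive entropy [21].

The *dyadic group* $\mathbb D$ is the set of nonnegative integers under bitwise addition modulo 2. It is a direct sum of countably many copies of $\mathbb F_2=\{0,1\}$, hence abelian and amenable.

## 3. Assumptions and main results

For a field with values in $\mathbb R^s$, put
$$\rho(g)=\sum_{a,b=1}^s Cov(W_e^a,W_g^b).$$
We use the following assumptions.

**A1.** $\Gamma$ is amenable, and $(W_g)_{g\in\Gamma}$ is stationary and square integrable.

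**A2.** The family $(W_g^a)_{g\in\Gamma,\,a\le s}$ is completely associated.

**A3.** $\sum_{g\in\Gamma}\rho(g)<\infty$.

**A4.** $\Gamma=\mathbb Z$ and $W_i=(\mathbf X_i,T_i)$. The censoring times $C_i$ are iid, independent of $W$, and their distribution function is Lipschitz with constant $c_G$. One observes $\mathbf X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbb 1_{\{T_i\le C_i\}}$.

**3.1. Remark.** The main cases of **A1** are $\mathbb Z$ and $\mathbb Z^d$. No density, Markov property or rate of covariance decay is assumed. Assumption **A4** is the censoring model of [7] and is used only in Corollary 3.6.

**3.2. Theorem.** *Under **A1**–**A3**, the field $W$ is a Bernoulli shift.*

Under **A1** and **A2**, for a real sequence on $\mathbb Z$, assumption **A3** is equivalent to $Var(W_1+\dots+W_n)=O(n)$. The next result shows that this bound is optimal, and that $1$ is the critical exponent for polynomial decay.

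**3.3. Theorem.** *For each of the following two conditions there is a nonconstant, stationary, completely associated binary sequence $(T_i)_{i\in\mathbb Z}$ which satisfies it and has zero entropy, hence is not a Bernoulli shift:*

*(i) $Cov(T_0,T_k)=O(k^{-1}\log^2k)$;*

*(ii) $Var(T_1+\dots+T_n)\le nb_n$ for all $n$, where $b_n\ge1$ is any prescribed sequence tending to infinity.*

Nor can **A2** be weakened to association.

**3.4. Theorem.** *There is a stationary associated field $(T_g)_{g\in\mathbb D}$ with values in $\{0,1\}$ and $\sum_g Cov(T_0,T_g)<\infty$ which is not a Bernoulli shift.*

Theorem 3.2 rests on the following counterpart of Berbee's lemma.

**3.5. Theorem.** *Let $(Z_i)_{i\in I}$ be a square integrable, completely associated vector, and let the finite set $I$ be partitioned into blocks. Let $\kappa$ be the sum of $Cov(Z_i,Z_j)$ over the unordered pairs $\{i,j\}$ lying in different blocks. Let $Z^*$ have independent blocks, each distributed as the corresponding block of $Z$. For every $\varepsilon>0$ there is a coupling such that*
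$$\mathbb E\,\#\{i:|Z_i-Z_i^*|\ge\varepsilon\}\le 8\kappa/\varepsilon^2 .$$
*If $Z$ is integer-valued, there is a coupling such that $\mathbb E\,d_H(Z,Z^*)\le2\kappa$.*

The constant 2 is attained by two equal fair bits.

**3.6. Corollary.** *Assume **A1** and **A2** with $\Gamma=\mathbb Z$, and let $\varepsilon>0$.*

*(i) On an extension of the probability space there is a stationary sequence $\widetilde W$ with $|\widetilde W_i-W_i|_\infty<\varepsilon$ for all $i$, whose $\beta$-mixing coefficients satisfy*
$$\beta(r)\le 2\varepsilon^{-2}\sum_{k\ge r}(k-r+1)\rho(k),\qquad r\ge1 .$$

*(ii) Assume also **A4**, and let $B_1,\dots,B_m\subset\{1,\dots,n\}$ be at mutual distances at least $r\ge1$. The censored observations in these blocks can be coupled with independent blocks having the same laws in such a way that, outside an event of probability at most*
$$8n\varepsilon^{-2}\sum_{k\ge r}\rho(k)+c_Gn\varepsilon,$$
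*all censoring indicators agree and all other coordinates differ by less than $\varepsilon$.*

Under exponential decay of $\rho$, the kind of decay assumed in [7], completely associated data are thus uniformly close to geometrically $\beta$-mixing data. Gaps of logarithmic length then make both errors in (ii) smaller than any prescribed power of $n$.

Uniform bounds are usually derived from an exponential inequality. Under complete association a variance is enough to control the expected maximum.

**3.7. Theorem.** *Let $Z\in\mathbb R^n$ be square integrable and completely associated. Let $f_1,\dots,f_N$ satisfy $|f_u(x)-f_u(y)|\le\sum_ia_i|x_i-y_i|$, with $a_i\ge0$. Then*
$$\mathbb E\max_{u\le N}\big(f_u(Z)-\mathbb Ef_u(Z)\big)\le\sqrt{2\,Var\Big(\sum_ia_iZ_i\Big)\log N}.$$

The constant cannot be lowered: take iid Gaussian coordinates and the linear forms given by the rows of large Hadamard matrices.

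Our last result concerns plain association on $\mathbb Z$.

**3.8. Proposition.** *Let $(T_i)_{i\in\mathbb Z}$ be stationary and associated, with values in $\{0,\dots,M\}$. Suppose that for every $\varepsilon>0$*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P\Big(\sum_{i=1}^n(T_i-\mathbb ET_i)>\varepsilon n\Big)<0 .$$
*Then $T$ is a Bernoulli shift.*

**3.9. Remark.** Theorems 3.5 and 3.7 are false for general associated vectors, whatever the constants. Indeed, the proof of Theorem 3.2 needs only Theorem 3.5 and nonnegative covariances, so it would apply to the field of Theorem 3.4. That field also violates the maximal inequality, by (5.5) below.

## 4. Description of the two models

### 4.1. A cluster model on the integers

Take positive integers $L_j$ with $L_{j+1}\ge10L_j$, and independent integer rv's $D_j\in[L_j,2L_j)$. The random set
$$J_l=\Big\{\sum_{j\le l}\epsilon_jD_j:\ \epsilon\in\{0,1\}^l\Big\}$$
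has $2^l$ points and lies in $[0,3L_l)$. Independently at each $t\in\mathbb Z$, place a Poisson number, with mean $2^{-l}$, of independent copies of $t+J_l$. Let $N_i^{(l)}$ be the number of these clusters that contain $i$.

We shall see that $N^{(l)}$ converges in law to a process $N$. The sequence of Theorem 3.3 is $T_i=\min(N_i,1)$. The construction is in the spirit of zero-entropy Poisson suspensions, for which see [14].

### 4.2. A parity model on the dyadic group

**4.2.1. *Subgroups.*** Write
$$\mathbb D=R\oplus A_1\oplus A_2\oplus\cdots,$$
where $R$ is infinite and $|A_k|$ is the power of 2 in $[200k^2,400k^2)$. Let $R_1\subset R_2\subset\cdots$ be subgroups with union $R$, where $|R_k|$ is the largest power of 2 not exceeding $k$. Put
$$H_k=R_k\oplus A_k,\qquad V_k=R_k\oplus A_1\oplus\dots\oplus A_k .$$
The $V_k$ increase to $\mathbb D$, and
$$\sum_k|A_k|^{-1}\le\frac1{100},\qquad|H_k|\le400k^3,\qquad|V_k|\le k\,400^k(k!)^2. \tag{4.1}$$

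**4.2.2. *The parity field.*** Let $z_1,z_2,\dots$ be independent $\mathbb F_2$-valued fields. The field $z_k$ is constant on each coset of $H_k$, and its values on different cosets are independent fair bits.

Let $\mathcal E_K$ be the space of functions $V_K\to\mathbb F_2$ that are constant on cosets of $R_K$. For $l>K$ we have $H_l\cap V_K=R_K$, so the restriction of $z_l$ to $V_K$ is uniform on $\mathcal E_K$. The law of $z_1+\dots+z_l$ on $V_K$ is therefore the same for all $l>K$. These laws define a stationary field $x$ such that
$$x|_{V_K}\overset{d}{=}U+z_1+\dots+z_K, \tag{4.2}$$
with $U$ uniform on $\mathcal E_K$ and independent of the other terms.

**4.2.3. *Overwriting.*** To *overwrite a set with parameter $q\le1/2$* means to replace all its values by 0 with probability $q$, to replace them all by 1 with probability $q$, and otherwise to leave them unchanged. All overwritings are independent of each other and of the fields. For $k\ge2$ put
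$$p_k=k^{-5},\qquad q_k=(1-2p_k^2)^{2^{k-1}}\le\exp(-2^kk^{-10}).$$
Fix $k_0\ge2$ such that $\sum_{k>k_0}2(p_k+q_k)\le1/4$.

- At stage $k_0$, overwrite every coset of $V_{k_0}$ with parameter $1/4$.
- At stage $k>k_0$, overwrite every coset of $H_k$ with parameter $p_k$, and then every coset of $V_k$ with parameter $q_k$.

Let $\Omega_k$ be the composition of the stages up to $k$. Almost surely each site is replaced finitely many times. The field of Theorem 3.4 is
$$T=\lim_{k\to\infty}\Omega_k(x).$$

**4.1. Remark.** The variable $U$ in (4.2) has entropy $o(|V_K|)$, yet it moves the configuration by a distance proportional to $|V_K|$. This rules out a Bernoulli representation. At the same time, after averaging over $z_1,\dots,z_{k-1}$, a function depends on $z_k$ only through parities of at least $2^{k-1}$ bits. Very little noise destroys such parities, so rare overwriting is enough to produce association. The coexistence of large distances and high Fourier degree in quotients of the cube by linear codes was exploited by Khot and Naor [17] in the theory of metric embeddings.

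## 5. Auxiliary results and proofs

**Proof of Proposition 2.2.** We follow the arguments of [10] and [23]. Stability under weak limits and continuous nondecreasing maps is immediate from (2.1).

Next, every nondecreasing Borel function of $Z$ is a limit in probability of continuous nondecreasing functions of $Z$. It suffices to check this for indicators of up-sets. Up to an arbitrarily small probability, an up-set coincides with a closed subset $F=K+[0,\infty)^n$, with $K$ compact. The indicator of $F$ is the limit of the continuous nondecreasing functions $(1-m\,\mathrm{dist}(\cdot,F))_+$. This gives stability under nondecreasing Borel maps. With $\Phi(x,y)=f(x)g(y)$, it also gives association.

Let $Z$ and $Y$ be independent and completely associated. Apply (2.1) to $Z$ given $Y$, and then to $Y$ given $(Z,Z')$:
$$\mathbb E\Phi((Z,Y),(Z,Y))\ge\mathbb E\Phi((Z,Y),(Z',Y))\ge\mathbb E\Phi((Z,Y),(Z',Y')).$$

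For a real rv, $Z$ and $Z'$ are comparable. Hence $\Phi(Z,Z)+\Phi(Z',Z')\ge\Phi(Z,Z')+\Phi(Z',Z)$, and we take expectations.

For a Gaussian vector we may mollify $\Phi$, so that its derivatives are bounded and $\partial_{x_i}\partial_{y_j}\Phi\ge0$. The covariance matrices of $(Z,Z)$ and $(Z,Z')$ differ only in the cross entries, by $Cov(Z_i,Z_j)\ge0$. The Gaussian interpolation formula gives (2.1). □

The next lemma is the two-variable form of Newman's domination argument [20].

**5.1. Lemma.** *Let $Z$ be square integrable and completely associated. Let $\Phi$ be continuous, of at most quadratic growth, and such that*
$$|\Delta\Phi|\le\sum_{i,j}a_{ij}(x_i-\tilde x_i)(y_j-\tilde y_j)\qquad(x\ge\tilde x,\ y\ge\tilde y).$$
*Then $|\mathbb E\Phi(Z,Z)-\mathbb E\Phi(Z,Z')|\le\sum_{i,j}a_{ij}Cov(Z_i,Z_j)$.*

*Proof.* Both functions $\sum a_{ij}x_iy_j\pm\Phi(x,y)$ have increasing differences. They keep this property when every coordinate is truncated to $[-m,m]$. Apply (2.1) and let $m\to\infty$ by dominated convergence. □

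**Proof of Theorem 3.5.** Fix $h>0$. Let $\zeta_i$ be iid uniform on $[0,1)$, independent of everything else, and put
$$Q_i=\lfloor Z_i/h+\zeta_i\rfloor,\qquad Q_i^*=\lfloor Z_i^*/h+\zeta_i\rfloor .$$
Let $f:\mathbb Z^I\to\mathbb R$ be 1-Lipschitz for $d_H$. The function $\bar f(x)=\mathbb Ef(\lfloor x/h+\zeta\rfloor)$ is bounded and continuous.

Increase two distinct coordinates of $x$ by $v$ and $w$. The mixed difference of $f(\lfloor x/h+\zeta\rfloor)$ is at most 2 in absolute value. It vanishes unless both integer parts change, which has probability at most $vw/h^2$. So the mixed difference of $\bar f$ is at most $2vw/h^2$ in absolute value.

Let $B_1,\dots,B_m$ be the blocks, and replace them one at a time by independent copies. At step $b$, condition on the blocks already replaced, which are independent of $Z$, and set
$$\Phi(x,y)=\bar f(\text{replaced blocks},\,x_{B_b},\,y_{B_{b+1}},\dots,y_{B_m}).$$
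By telescoping over coordinates, Lemma 5.1 applies with $a_{ij}=2/h^2$ for $i\in B_b$ and $j\in B_{b+1}\cup\dots\cup B_m$, and $a_{ij}=0$ otherwise. Summing over $b$ gives
$$|\mathbb Ef(Q)-\mathbb Ef(Q^*)|\le2\kappa/h^2. \tag{5.1}$$

By Kantorovich–Rubinstein duality, the laws of $Q$ and $Q^*$ have a coupling with $\mathbb E\,d_H(Q,Q^*)\le2\kappa/h^2$. Draw $Z$ given $Q$, and $Z^*$ given $Q^*$, from their conditional laws. Since $|Z_i-hQ_i|<h$ and $|Z_i^*-hQ_i^*|<h$, the equality $Q_i=Q_i^*$ forces $|Z_i-Z_i^*|<2h$. Take $h=\varepsilon/2$. For integer values take $h=1$, in which case $Q=Z$ and $Q^*=Z^*$. □

**Proof of Theorem 3.2.** We build the field as a limit of fields with independent blocks, as in the theory of almost block independence [24]. Let $\xi^{(0)},\xi^{(1)},\dots$ be independent iid uniform fields on $\Gamma$. They can all be extracted from the digits of a single one.

The orbit relation of a probability-preserving action of a countable amenable group is hyperfinite (Ornstein and Weiss [22]). Apply this to the essentially free shift action on $\xi^{(0)}$. We obtain partitions $\Pi_1,\Pi_2,\dots$ of $\Gamma$ into finite cells which are equivariant functions of $\xi^{(0)}$. Each is coarser than the previous one, and almost surely any two points eventually share a cell. Write $\Pi_k(i)$ for the cell of $i$. By **A3** and dominated convergence,
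$$\theta_k=\sum_g\rho(g)\,\mathbb P(g\notin\Pi_k(e))\longrightarrow0 .$$
Passing to a subsequence, we may assume that $\theta_k\le8^{-k}$. The *root* of a cell is its point with the smallest value of $\xi^{(0)}$.

We construct fields $W^{(k)}$ such that, given $\xi^{(0)}$, their restrictions to the cells $B$ of $\Pi_k$ are independent and distributed as $(W_i)_{i\in B}$. For $k=1$, sample each cell using the value of $\xi^{(1)}$ at its root.

Now let $B$ be a cell of $\Pi_{k+1}$. On $B$, the field $W^{(k)}$ has the law of the version of $W$ with independent $\Pi_k$-blocks. Use the value of $\xi^{(k+1)}$ at the root of $B$ to sample $W^{(k+1)}|_B$ given $W^{(k)}|_B$, according to the coupling of Theorem 3.5 with $\varepsilon=2^{-k}$. After translating the root to $e$, there are only countably many possible partitioned cells, and we fix one sampling rule for each. Every $W^{(k)}$ is then an equivariant measurable function of the iid fields.

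Let $I_i$ be the indicator of $\{|W_i^{(k+1)}-W_i^{(k)}|_\infty\ge2^{-k}\}$. For $B=\Pi_{k+1}(e)$,
$$\mathbb E\Big[\sum_{i\in B}I_i\,\Big|\,\xi^{(0)}\Big]\le4^{k+1}\sum_{i\in B}\ \sum_{j\notin\Pi_k(i)}\rho(i^{-1}j). \tag{5.2}$$
If $(a_i)$ is a nonnegative field that is jointly stationary with $\Pi_{k+1}$, then
$$\mathbb E\Big[\frac1{|B|}\sum_{g\in B}a_g\Big]=\sum_g\mathbb E\Big[\mathbb 1_{\{g^{-1}\in B\}}\frac{a_e}{|B|}\Big]=\mathbb Ea_e .$$
Divide (5.2) by $|B|$ and use this identity on both sides. We get $\mathbb EI_e\le4^{k+1}\theta_k\le4\cdot2^{-k}$.

By the Borel–Cantelli lemma, $W^{(k)}$ converges almost surely at every site, and the limit is a Bernoulli shift. A given finite set lies in a single cell of $\Pi_k$ with probability tending to one, so the limit has the law of $W$. □

**Proof of Corollary 3.6.** For (i), take $\widetilde W_i=\varepsilon\lfloor W_i/\varepsilon+\zeta_i\rfloor$, with independent uniform rv's in all coordinates. Indicator functions are 1-Lipschitz for $d_H$. Apply (5.1) to them, with $h=\varepsilon$ and the two blocks $[-m,0]$ and $[r,r+m]$. Here $\kappa\le\sum_{k\ge r}(k-r+1)\rho(k)$. Letting $m\to\infty$ bounds the total variation distance that defines $\beta(r)$.

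For (ii), apply Theorem 3.5 to the uncensored blocks, for which $\kappa\le n\sum_{k\ge r}\rho(k)$. Censor both versions by the same rv's $C_i$, independent of the coupling. Given $(W,W^*)$, the $i$-th indicators differ with probability at most $c_G|T_i-T_i^*|$. Moreover $|Y_i-Y_i^*|\le|T_i-T_i^*|$. A union bound ends the proof. □

**Proof of Theorem 3.7.** We use the smooth maximum, as in Chatterjee's proof of the Sudakov–Fernique inequality [5]. Centre the $f_u$, write $\sigma^2=Var(\sum a_iZ_i)$, and for $\lambda>0$ put
$$\pi_u(x)=\frac{e^{\lambda f_u(x)}}{\sum_ve^{\lambda f_v(x)}},\qquad\Phi(x,y)=\sum_u\pi_u(x)f_u(y).$$
Let $x\ge\tilde x$ and $y\ge\tilde y$. Put $\alpha_u=f_u(x)-f_u(\tilde x)$ and $\gamma_u=f_u(y)-f_u(\tilde y)$. Let $\pi^t$ be the probability on $\{1,\dots,N\}$ proportional to $\exp(\lambda f_u(\tilde x)+\lambda t\alpha_u)$. Then
$$|\Delta\Phi|=\lambda\Big|\int_0^1Cov_{\pi^t}(\alpha,\gamma)\,dt\Big|\le\lambda\sum_ia_i(x_i-\tilde x_i)\sum_ja_j(y_j-\tilde y_j).$$
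Since $\mathbb E\Phi(Z,Z')=0$, Lemma 5.1 gives
$$\frac d{d\lambda}\,\mathbb E\log\sum_ue^{\lambda f_u(Z)}=\mathbb E\Phi(Z,Z)\le\lambda\sigma^2 .$$
Integrating, $\lambda\,\mathbb E\max_uf_u(Z)\le\log N+\lambda^2\sigma^2/2$. It remains to optimize in $\lambda$. □

**Proof of Theorem 3.3.** Consider the model of Section 4.1 and an interval $I$ of at most $L_l$ integers. A cluster of level $l+1$ consists of two translates of a cluster of level $l$, at distance more than $7L_l$. So at most one of these halves meets $I$. The halves that meet $I$ therefore form a Poisson process. Its intensity is that of the level-$l$ clusters that meet $I$, since $2\cdot2^{-l-1}=2^{-l}$.

Thus $N^{(l+1)}$ and $N^{(l)}$ have the same law on $I$, and the stationary limit $N$ exists. On each interval, $N$ is a nondecreasing function of independent Poisson rv's. So $N$ and $T$ are completely associated. Also $\mathbb P(T_0=0)=\exp(-1)$, so $T$ is nonconstant.

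*Entropy.* On $[1,L_l]$, the process $N^{(l)}$ is determined by the clusters placed at $4L_l$ sites. With $\mathsf H$ denoting Shannon entropy,
$$\frac{\mathsf H(T_1,\dots,T_{L_l})}{L_l}\le4\,\mathsf H\big(\mathrm{Poisson}(2^{-l})\big)+4\cdot2^{-l}\sum_{j\le l}\mathsf H(D_j). \tag{5.3}$$

*Covariances.* Both $T_i$ and $N_i-T_i$ are nondecreasing in $N_i$. Hence, for $0<k<L_l$,
$$Cov(T_0,T_k)\le Cov(N_0,N_k)=2^{-l}\sum_{\epsilon,\epsilon'\in\{0,1\}^l}\mathbb P\Big(\sum_{j\le l}(\epsilon_j'-\epsilon_j)D_j=k\Big).$$
Let $j$ be the largest index at which $\epsilon$ and $\epsilon'$ differ. A nonzero term requires $\epsilon_j'=1$, $\epsilon_j=0$ and $k\in(0.7L_j,3L_j)$. These intervals are disjoint, and there are $2^{l-j}4^{j-1}$ such pairs $(\epsilon,\epsilon')$. So the covariances vanish outside these intervals. On the $j$-th interval they sum to at most $2^{j-2}$, and each is at most $2^{j-2}\max_m\mathbb P(D_j=m)$.

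For (i), take $L_j=10^{j+\lceil2^{j/2}\rceil}$ and $D_j$ uniform. Then $\mathsf H(D_j)=\log L_j$ is of order $2^{j/2}$, so the bound (5.3) tends to zero. On the $j$-th interval, $Cov(T_0,T_k)\le2^j/L_j=O(k^{-1}\log^2k)$.

For (ii), take $D_j=L_j$, with $L_j$ so large that $b_n\ge2^j$ for all $n>0.7L_j$. The bound (5.3) again tends to zero. If $m$ is the number of indices $j$ with $0.7L_j<n$, then
$$Var(T_1+\dots+T_n)\le n\Big(\frac14+2\sum_{j\le m}2^{j-2}\Big)\le n2^m\le nb_n .\qquad\square$$

The proof of Theorem 3.4 needs three lemmas. We use the standard facts [10] that association can be checked on indicators of up-sets, and that it is preserved by nondecreasing maps, independent unions and weak limits.

**5.2. Lemma.** *Let $Y$ be a binary random vector, and overwrite the set of all its coordinates with parameter $q$. The result is associated if $q=1/4$. It is also associated if $Cov(\mathbb 1_{\mathcal A}(Y),\mathbb 1_{\mathcal B}(Y))\ge-q^2$ for all up-sets $\mathcal A,\mathcal B$.*

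*Proof.* We may assume that neither up-set is empty or the whole cube. Both then contain the all-one vector and omit the all-zero vector. Let $(P_{ab})$ be the joint law of their indicators under $Y$, so that their covariance is $c=P_{11}P_{00}-P_{10}P_{01}$. With $t=1-2q$, the covariance after overwriting is
$$(q+tP_{11})(q+tP_{00})-t^2P_{10}P_{01}\ge q^2+t^2c .$$
This is nonnegative if $c\ge-q^2$. It is also nonnegative if $q=1/4$, because $c\ge-1/4$ always holds. □

**5.3. Lemma.** *Let $k\ge2$, $u\in\mathbb F_2^{V_k}$ and $\phi:\mathbb F_2^{V_k}\to[0,1]$. Let $y$ and $\eta$ be independent fields on $V_k$, constant on the cosets of $H_k$ and independent of $z_1,\dots,z_{k-1}$. Assume that their values on these cosets are iid Bernoulli, with parameters $1/2$ and $p_k^2$ respectively. Then*
$$Var\big(\mathbb E[\phi(u+z_1+\dots+z_{k-1}+y+\eta)\mid y]\big)\le q_k^2 .$$

*Proof.* Identify $V_k/H_k$ with the box $A_1\times\dots\times A_{k-1}$. A *line* of the box is a coset of some $A_l$, $l<k$. For a binary function $w$ on the box, viewed as a function on $V_k$, put
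$$F(w)=\mathbb E\,\phi(u+z_1+\dots+z_{k-1}+w).$$
The preimage in $V_k$ of a line in direction $l$ is a coset of $H_k+A_l$. This group contains $H_l$, because $R_l\subset R_k$. So adding the indicator of the line does not change the law of $z_l$, and $F$ is invariant under this addition.

Consider the Fourier expansion
$$F(w)=\sum_S\widehat F(S)\,(-1)^{\sum_{i\in S}w_i},$$
where $S$ runs over subsets of the box. By the invariance, $\widehat F(S)=0$ unless $S$ meets every line in an even number of points. A nonempty set with this property has at least $2^{k-1}$ points. Indeed, at least two of its sections with fixed last coordinate are nonempty, and each has the same property in one dimension less.

Averaging over $\eta$ multiplies $\widehat F(S)$ by $(1-2p_k^2)^{|S|}$. This factor is at most $q_k$ for all the nonempty sets that occur. Parseval's identity concludes. □

**5.4. Lemma.** *For every $k\ge k_0$ and every fixed $u\in\mathbb F_2^{V_k}$, the vector $\Omega_k(u+z_1+\dots+z_k)$ on $V_k$ is associated.*

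*Proof.* For $k=k_0$ this is Lemma 5.2. Let $k>k_0$, and assume the result for $k-1$. All earlier fields and overwritings act independently in the different cosets of $V_{k-1}$. Therefore
$$\Omega_{k-1}(v+z_1+\dots+z_{k-1})\ \text{ is associated on }V_k,\text{ for every fixed }v\in\mathbb F_2^{V_k}. \tag{5.4}$$

Realize $z_k$ as $y+\eta$, with $y$ and $\eta$ as in Lemma 5.3. Let $Y$ be the vector obtained from $\Omega_{k-1}(u+z_1+\dots+z_k)$ by overwriting the cosets of $H_k$. We first show that $Y$ is associated conditionally on $y$.

Give each coset $c$ of $H_k$ in $V_k$ a state $\omega_c\in\{0,1\}^2$, as follows.

| Event on the coset $c$ | State | Probability |
|---|---|---|
| replaced by zeros | $(0,0)$ | $p_k$ |
| not replaced, $\eta=0$ | $(1,0)$ | $(1-2p_k)(1-p_k^2)$ |
| not replaced, $\eta=1$ | $(0,1)$ | $(1-2p_k)p_k^2$ |
| replaced by ones | $(1,1)$ | $p_k$ |

The two coordinates of $\omega_c$ have covariance $p_k^2-(1-2p_k)^2(1-p_k^2)p_k^2\ge0$. So they are associated, and so is the family $\omega=(\omega_c)$ of independent states.

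Fix $y$, the fields $z_1,\dots,z_{k-1}$ and the choices made in $\Omega_{k-1}$. The map $\Omega_{k-1}$ then acts site by site. For $g\in c$, the value $Y_g$ is thus a function of $\omega_c$ alone. It equals 0 at $(0,0)$ and 1 at $(1,1)$, and the other two states are incomparable. So $Y$ is nondecreasing in $\omega$.

Let $f_1,f_2$ be indicators of up-sets. Since $\omega$ is independent of the variables just fixed, $\mathbb E[f_i(Y)\mid y,\omega]$ is nondecreasing in $\omega$. Moreover, given $(y,\omega)$, the vector $Y$ is obtained from a vector of the form (5.4) by making some coordinates constant, so it is associated. Both terms in
$$\begin{aligned}Cov(f_1(Y),f_2(Y)\mid y)={}&\mathbb E\big[Cov(f_1(Y),f_2(Y)\mid y,\omega)\,\big|\,y\big]\\&+Cov\big(\mathbb E[f_1(Y)\mid y,\omega],\,\mathbb E[f_2(Y)\mid y,\omega]\,\big|\,y\big)\end{aligned}$$
are therefore nonnegative.

Now apply Lemma 5.3, taking for $\phi(v)$ the expectation of $f_i$ after $\Omega_{k-1}$ and the overwriting of the $H_k$-cosets have been applied to $v$. It gives $Var(\mathbb E[f_i(Y)\mid y])\le q_k^2$. Hence
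$$Cov(f_1(Y),f_2(Y))\ge Cov\big(\mathbb E[f_1(Y)\mid y],\,\mathbb E[f_2(Y)\mid y]\big)\ge-q_k^2 .$$
By Lemma 5.2, the final overwriting of $V_k$ with parameter $q_k$ makes the vector associated. □

**Proof of Theorem 3.4.** The field $T$ of Section 4.2 is stationary by construction. We check the three other properties.

*Association.* For $k>\max(K,k_0)$, the fields $\Omega_k(x)$ and $\Omega_k(z_1+\dots+z_k)$ have the same law on $V_K$. This law is associated by Lemma 5.4, and so is its limit as $k\to\infty$.

*Summable covariances.* Since $H_1\cap H_2=\{0\}$, any $g\ne0$ lies outside $H_1$ or outside $H_2$. So $x_0$ and $x_g$ are independent fair bits. Condition on which overwritings result in a replacement, but not on the values written. Then $T_0$ and $T_g$ are fair bits, and they are independent unless some replaced set contains both sites. By (4.1),
$$\sum_{g\ne0}Cov(T_0,T_g)\le\frac14\Big(\frac{|V_{k_0}|}2+\sum_{k>k_0}\big(2p_k|H_k|+2q_k|V_k|\big)\Big)<\infty .$$

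*Failure of the Bernoulli property.* Fix $K$ and put $n=|V_K|$. Let $\mathcal L$ be the subspace of $\mathbb F_2^{V_K}$ spanned by the indicators of the cosets of $H_1,\dots,H_K$ in $V_K$. For $u\in\mathcal E_K$, define
$$f_u(w)=-d_H(w,\,u+\mathcal L),\qquad w\in\mathbb F_2^{V_K}.$$
These functions are 1-Lipschitz for $d_H$, and there are $2^{n/|R_K|}$ of them. Below, all fields are restricted to $V_K$. We claim that
$$\mathbb E\max_{u\in\mathcal E_K}\big(f_u(T)-\mathbb Ef_u(T)\big)\ge0.06\,n. \tag{5.5}$$

Realize $x$ as in (4.2), so that $x\in U+\mathcal L$. A given site is ever replaced with probability at most $1/2+1/4$. The last value written there is a fair bit independent of $x$. Hence
$$\mathbb Ef_U(T)\ge-\mathbb E\,d_H(T,x)\ge-3n/8. \tag{5.6}$$

Next fix $w$, and consider one coset of $A_1\oplus\dots\oplus A_K$ in $V_K$, of size $a$. A coset of $H_k$, $k\le K$, meets it in a coset of $A_k$ or not at all. By (4.1), the elements of $\mathcal L$ have at most $2^{a/100}$ different restrictions to it. On the other hand, the restriction of $U$ is uniform on $\mathbb F_2^a$.

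So the distance on this coset from $w$ to $U+\mathcal L$ is the minimum of at most $2^{a/100}$ binomial $(a,1/2)$ rv's. By Hoeffding's lemma and the usual bound for a maximum of sub-Gaussian rv's, its mean is at least
$$\frac a2-\sqrt{\frac a2\cdot\frac{a\log2}{100}}\ge0.44\,a .$$
Summing over the cosets gives $\mathbb Ef_U(w)\le-0.44\,n$ for every fixed $w$. Thus $\mu(u)=\mathbb Ef_u(T)$ satisfies $\mathbb E\mu(U)\le-0.44\,n$. The left side of (5.5) is at least $\mathbb Ef_U(T)-\mathbb E\mu(U)$, so (5.6) proves the claim.

Suppose now that $T$ is a Bernoulli shift built on $(\xi_g)$. For some $m$, there is a binary function of $(\xi_g)_{g\in V_m}$ which differs from $T_0$ with probability at most $1/100$. Its translates form a field $\widetilde T$ that is independent across the cosets of $V_m$.

For $K\ge m$, the rv $f_u(\widetilde T)$ depends on $n/|V_m|$ independent blocks, each of which can change it by at most $|V_m|$. By the bounded differences inequality, it is sub-Gaussian with variance parameter $n|V_m|/4$. The left side of (5.5) is therefore at most
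$$\frac{2n}{100}+\sqrt{\frac{n|V_m|}2\cdot\frac{n\log2}{|R_K|}}\,.$$
Since $|R_K|\to\infty$, this contradicts (5.5) for large $K$. □

**Proof of Proposition 3.8.** We use the following criterion of Marton and Shields [18] (see also [24, Section III.4]). A stationary ergodic process on a finite alphabet is a Bernoulli shift if there are sets $B_n$ of words of length $n$ with two properties:

- Almost surely, $(T_1,\dots,T_n)\in B_n$ for all large $n$.
- For every $\gamma>0$ there is $b>0$ such that, for large $n$, every $E\subset B_n$ of probability at least $2^{-bn}$ has a Hamming $\gamma n$-neighbourhood of probability at least $1-\gamma$.

Write $S=\sum_{i\le n}(T_i-\mathbb ET_i)$, viewed as a function of the word $(T_1,\dots,T_n)$. The hypothesis gives $\mathbb E|S|=2\mathbb ES_+=o(n)$, hence $Var\,S=o(n^2)$. For a stationary associated sequence this implies ergodicity [20]. So $S/n\to0$ almost surely, and there is a deterministic sequence $\varepsilon_n\to0$ such that $B_n=\{S\ge-\varepsilon_nn\}$ has the first property.

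Fix $\varepsilon>0$, take $n$ with $\varepsilon_n\le\varepsilon$, and let $E\subset B_n$ be nonempty. Put $m=\mathbb E\,d_H((T_1,\dots,T_n),E)$ and $f=m-d_H(\cdot,E)$. Both $S+f$ and $S-f$ are centred and nondecreasing.

Suppose that $m\ge4\varepsilon n$. The up-set $\mathcal A=\{S+f\ge3\varepsilon n\}$ then contains $E$. Association gives $\mathbb E[(S-f)\mathbb 1_{\mathcal A}]\ge0$, so
$$3\varepsilon n\,\mathbb P(\mathcal A)\le\mathbb E[(S+f)\mathbb 1_{\mathcal A}]\le2\,\mathbb E[S\mathbb 1_{\mathcal A}]\le2\varepsilon n\,\mathbb P(\mathcal A)+2Mn\,\mathbb P(S>\varepsilon n).$$
Thus $\mathbb P(E)\le2M\varepsilon^{-1}\mathbb P(S>\varepsilon n)<2^{-bn}$ for some $b=b(\varepsilon)>0$ and all large $n$.

Consequently $\mathbb P(E)\ge2^{-bn}$ forces $m<4\varepsilon n$. Markov's inequality then gives the second property with $\gamma=2\sqrt\varepsilon$. □
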